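\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,bm}
\usepackage[margin=1in]{geometry}
\usepackage[comma]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{H.}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newcommand{\E}{{\rm E}}
\newcommand{\PP}{{\rm P}}
\newcommand{\KL}{{\rm KL}}
\newcommand{\CI}{{\rm CI}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cF}{\mathcal F}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\bS}{\mathbb S}
\newcommand{\pf}[1]{\medskip\noindent\textbf{Proof of #1.}}
\newcommand{\done}{\hfill$\square$\medskip}

\begin{document}
\title{The critical window radius for multiple change-points in heavy-tailed generalized integer-valued autoregressive models}
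\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}
\begin{minipage}{14.5truecm}
{\bf Abstract}~The likelihood ratio scan of Sheng and Wang places a bounded number of change-points of a count autoregression within a radius $d(\log n)^3$, under an exponential moment condition and for segments of length proportional to $n$. In this paper we find the minimax radius, with its constant, when the number $m$ of change-points diverges and only a conditional moment of order $r>1$ is bounded. The segments need not be stationary, mixing or Markov. The radius is $\log m/(2\min\{\Gamma,\lambda\})$ at the least favourable pair of regimes. Here $\Gamma$ is a Chernoff information rate, while $\lambda=r\log(1/\rho)$ if the two regimes share the dominant autoregressive root $\rho$, and $\lambda=\infty$ otherwise. The term $\lambda$ appears because one large count can hide a change while it decays. It can determine the radius however large the change is. For $m=n^{o(1)}$ we also find the shortest segment length that permits consistent counting, $\log n/K$, where $K$ is a Kullback--Leibler rate. One scan without a window parameter attains both constants and gives finite-sample confidence intervals.

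\medskip
$\mathbf{Keywords:}$ GCINAR process $\cdot$ Multiple change-points $\cdot$ Heavy tails $\cdot$ Empirical likelihood $\cdot$ Exact minimax constant
\end{minipage}
\end{center}

\section{Introduction}
A long series of counts seldom follows one model throughout, and a natural remedy is to cut it into autoregressive pieces. Two questions then arise: how short the pieces may be, and how accurately all the cuts can be placed at once. We study them in the multiple change-points generalized conditional integer-valued autoregressive (MCP-GCINAR) model of \cite{SW}. It contains the INAR models built on thinning operators, the INARCH models and the binomial autoregressions.

\begin{definition}\label{def}
Fix $p\geq1$ and $\delta\in(0,1)$. Let $\Theta$ be the set of $\bm\theta=(\beta_0,\dots,\beta_p)$ with $\delta\leq\beta_0\leq1/\delta$, $\beta_k\geq0$ and $\sum_{k=1}^p\beta_k\leq1-\delta$. Put $\xi(\bm\theta,x)=\beta_0+\sum_{k=1}^p\beta_kx_k$ and $\bm X_t=(X_t,\dots,X_{t-p+1})$. Counts $X_1,\dots,X_n$ with natural filtration $(\cF_t)$ form an MCP-GCINAR process with change-points $0=\tau_0<\tau_1<\dots<\tau_m<\tau_{m+1}=n$ if
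\[
\E(X_t|\cF_{t-1})=\xi(\bm\theta_j,\bm X_{t-1}),\qquad\tau_{j-1}+p<t\leq\tau_j,
\]
where $\bm\theta_j\in\Theta$. The $j$th segment has length $n_j=\tau_j-\tau_{j-1}$.
\end{definition}

The first $p$ values of a segment are left free. So the definition covers both a concatenation of stationary pieces and a recursion that runs through the changes. Lower orders correspond to zero coefficients.

\cite{SW} adapt the likelihood ratio scan method (LRSM) of \cite{YZ} and \cite{NPY} to this model. They assume stationary segments of length at least $\epsilon n$, parameter jumps bounded below, more than four moments, and an exponential moment of the Poisson quasi-log-likelihood. Their Theorems 1 and 2 give, for $h\geq d(\log n)^3$,
\begin{equation}\label{goal}
\PP\Big(\hat m=m,\ \max_{j\leq m}|\hat\tau_j-\tau_j|\leq h\Big)\rightarrow1.
\end{equation}
Their Theorem 3 refines each error to $O_p(1)$ and gives its limit law.

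\begin{remark}
The exponential moment condition fails for every stationary Poisson INARCH(1) process with $\beta_1>0$. With $\xi=\beta_0+\beta_1x$ we have $\E(e^{X_t\log\xi-\xi}|X_{t-1}=x)=e^{\xi^2-2\xi}$. This is not integrable, because the stationary law satisfies $\pi(x)\geq\pi(0)e^{-\beta_0}\beta_0^x/x!$.
\end{remark}

Other results for count autoregressions also need long segments. \cite{DK} use a penalized quasi-likelihood for a fixed number of changes. \cite{KR} use moving sums whose bandwidth is at least a power of $n$. \cite{WYW} treat high-dimensional Poisson models with bounded feedback and spacing of order $n$. For Markov chains, \cite{BLM} obtain nonparametric localization rates. For changes in a mean, optimal rates are in \cite{CK} and \cite{VFLR}, and sharp Gaussian detection constants are in \cite{FMS}.

Exact information constants are known in neighbouring problems. Kullback--Leibler numbers determine the delay of sequential detection \citep{Lai,RR} and the length of sequential tests for Markov chains \citep{Sethi}. The Chernoff information governs large deviations in locating one change between independent samples; see \cite{PS}, who build on work of Korostelev, and \cite{Yadav}. One might therefore expect $\log m/(2\Gamma)$, with $\Gamma$ a Chernoff information rate, to be the smallest $h$ in (\ref{goal}). For count autoregressions this is false in general, even when both transition laws are known. Our contributions are the following.
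\begin{itemize}
\item We attain (\ref{goal}) for $m\to\infty$ with
\[
h=\frac{(1+o(1))\log m}{2\min\{\Gamma,\lambda\}},\qquad
\lambda=\begin{cases}r\log(1/\rho)&\text{if both regimes have dominant root }\rho,\\ \infty&\text{otherwise,}\end{cases}
\]
under one conditional moment of order $r>1$ (Theorem \ref{T2}). The number of changes can be as large as $o(n/\log n)$. A companion estimate has $O_p(1)$ error at each change, so every $h\to\infty$ works when $m$ is bounded.
\item We prove that each of the two terms is necessary (Theorem \ref{T3}). On the parameter space of \cite{SW} the bounds match for every $p$ and $r$ (Corollary \ref{C2}). An INAR(1) example shows that $\Gamma/\lambda$ can be arbitrarily large.
\item For $m=n^{o(1)}$ we reduce the spacing from $\epsilon n$ to $(1+o(1))\log n/K$, and show that the constant $K$ is optimal (Theorems \ref{T1} and \ref{T3}).
\end{itemize}
Within a segment, the conditional law may vary with time and with the whole past. To our knowledge, neither constant was known for conditional mean autoregressions, and the term $\lambda$ has not appeared in the change-point literature.

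Several tools are borrowed. The likelihood part of our statistic follows \cite{Hoe}, \cite{Nat} and \cite{Owen}. Convex sets of conditional laws are used by \cite{BHLP} and \cite{FZP}. Our first step is a restarted form of the detector of \cite{SR}, which stops when two confidence sets become disjoint. Inverting multiscale tests to obtain intervals follows \cite{FMS}. Rate functions with a linear charge for mass lost to infinity occur for renewal processes in \cite{LMZ}. What we add is a residual term that detects this lost mass at the exact rate, and a masking construction that matches it.

Section 2 describes the scan and states the upper and lower bounds. Section 3 evaluates them in two settings, Section 4 comments on computation, and Section 5 concludes. The Appendix contains the proofs.

\section{Change-points inference based on a three-step empirical likelihood scan}
\noindent\emph{\textbf{Notations:}}
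\begin{itemize}
\item The counts lie in $\bS$, which is $\mathbb N_0$ or a finite set $\{0,1,\dots,s_{\max}\}$. For a state $x\in\bS^p$ and $y\in\bS$, put $|x|=\sum_kx_k$ and $x\oplus y=(y,x_1,\dots,x_{p-1})$.
\item For a finite measure $\nu$ on $\bS^p\times\bS$, write $\nu(x)$ for the marginal and $\nu(\cdot|x)$ for the conditional law. Call $\nu$ \emph{balanced} if $x$ and $x\oplus y$ have the same distribution under $\nu$. Let $\cB$ be the set of balanced probabilities.
\item The dominant root $\rho(\bm\theta)$ is the positive solution of $\sum_{k=1}^p\beta_k\rho^{-k}=1$, or $0$ if $\beta_1=\dots=\beta_p=0$. Its maximum over $\Theta$ is $(1-\delta)^{1/p}$.
\item $\KL$ is the Kullback--Leibler divergence. We set $\log(1/0)=\infty$ and $0\cdot\infty=0$.
\end{itemize}

\noindent\emph{\textbf{Assumptions:}} Fix $r>1$ and a function $v:\bS^p\to[1,\infty)$ with $v(x)=o(|x|^r)$ as $|x|\to\infty$. The first assumption describes what the analyst knows.

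\begin{assumption}\label{H1}
The regimes form a compact metric space $(\cR,d)$, with a continuous map $a\mapsto\bm\theta_a\in\Theta$. Write $\xi_a(x)=\xi(\bm\theta_a,x)$ and $\rho_a=\rho(\bm\theta_a)$. For each $a$ and $x$ there is a nonempty convex set $\cP_a(x)$ of laws $q$ on $\bS$, all satisfying
\begin{equation}\label{mom}
\sum_yyq(y)=\xi_a(x),\qquad\sum_y|y-\xi_a(x)|^rq(y)\leq v(x).
\end{equation}
If $a_k\to a$, $q_k\in\cP_{a_k}(x)$ and $q_k\to q$ pointwise, then $q\in\cP_a(x)$.
\end{assumption}

\begin{assumption}\label{H2}
There are unknown $a_1,\dots,a_{m+1}\in\cR$ such that the law of $X_t$ given $\cF_{t-1}$ lies in $\cP_{a_j}(\bm X_{t-1})$ for $\tau_{j-1}+p<t\leq\tau_j$. Also $\E(1+|\bm X_t|)^r\leq c_0$ for $p\leq t\leq n$.
\end{assumption}

The last bound is automatic for a process that starts from zero and obeys (\ref{mom}) at all times. Indeed, $v(x)^{1/r}\leq\delta|x|/(2p)+C$, so Minkowski's inequality gives $\|X_t\|_r\leq1/\delta+C+(1-\delta/2)\max_{k\leq p}\|X_{t-k}\|_r$. We take $c_0\geq1$ large enough to include these processes. Define
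\[
I_a(\nu)=\sum_x\nu(x)\inf_{q\in\cP_a(x)}\KL\big(\nu(\cdot|x)\,\|\,q\big).
\]

\begin{assumption}\label{H3}
The pairs $(a_j,a_{j+1})$ lie in a compact symmetric set $\cA$ of pairs of distinct regimes, which does not depend on $n$. If $a$ occurs in a pair of $\cA$ and $a'\in\cR\setminus\{a\}$, then no $\nu\in\cB$ has $I_a(\nu)=I_{a'}(\nu)=0$.
\end{assumption}

H.\ref{H3} says that the jumps are bounded below and that the regimes are identifiable. The procedure does not use $\cA$. We have two model classes in mind.

\emph{The Markov class.} Let $\cR$ consist of all transition kernels $a(y|x)$ satisfying (\ref{mom}) for some parameter in $\Theta$, with the topology of pointwise convergence, and let $\cP_a(x)=\{a(\cdot|x)\}$. Uniform integrability gives H.\ref{H1}. Every irreducible kernel is identifiable, since its invariant law charges all states. The class includes INAR models whose counting variables and innovations have $r$ moments, with $v(x)=c(1+|x|)^{\max(1,r/2)}$ by the Marcinkiewicz--Zygmund inequality. It also includes Poisson INARCH and binomial autoregressive models. The thinning operators and the innovation laws are not specified.

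\emph{The conditional mean class.} Let $\bS=\mathbb N_0$, $\cR=\Theta$ and $v(x)=c(1+|x|)^{r/2}$. Let $\cP_{\bm\theta}(x)$ consist of all laws satisfying (\ref{mom}) and $\max_yq(y)\leq1-c^{-1}$, where $c$ is a sufficiently large constant. Then H.\ref{H1} holds, and the processes need not be Markov or stationary. To check identifiability, suppose $I_{\bm\theta}(\nu)=I_{\bm\theta'}(\nu)=0$. The two conditional means then agree along the stationary chain defined by $\nu$. If $k\geq1$ were the first lag at which the coefficients differ, $X_{t-k}$ would be a function of earlier values. This contradicts $\max_yq(y)<1$. So the slopes agree, and hence so do the intercepts.

The results are expressed through
\begin{gather*}
K(a,b)=\inf\{I_a(\nu):\nu\in\cB,\ I_b(\nu)=0\},\qquad
\Gamma(a,b)=\inf_{\nu\in\cB}\max\{I_a(\nu),I_b(\nu)\},\\
\lambda(a,b)=\begin{cases}r\log(1/\rho_a),&\rho_a=\rho_b,\\ \infty,&\rho_a\neq\rho_b,\end{cases}
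\qquad K_*=\inf_{\cA}K,\qquad G_*=\inf_{\cA}\min\{\Gamma,\lambda\}.
\end{gather*}
In the Markov class, $K(a,b)=\sum_x\pi_b(x)\KL(b(\cdot|x)\|a(\cdot|x))$ for irreducible $b$ with invariant law $\pi_b$, and $\Gamma$ is the variational form of the Chernoff information rate.

\begin{proposition}\label{P1}
Under H.\ref{H1} and H.\ref{H3}, $K_*\geq G_*>0$.
\end{proposition}

We now define the statistic. For a law $q$ and an integer $L\geq2$, let $q^L$ be the law of $\min(y,L)$. Put
\begin{align}
I_{a,L}(\nu)&=\sum_{|x|\leq L}\nu(x)\min_{q\in\cP_a(x)}\sum_{y=0}^L\nu^L(y|x)\log\frac{\nu^L(y|x)}{q^L(y)+L^{-2}},\label{IL}\\
R_{a,L}(x,y)&=\log\Big(1+\frac{|y-\xi_a(x)|^r}{L^3v(x)}\Big).\nonumber
\end{align}
The first is an empirical likelihood ratio on the small states. The second charges large residuals at any state. For a block of times $B=(s,t]$ of length $|B|=\ell>p$, let $\nu_B$ be the empirical law of the pairs $(\bm X_{i-1},X_i)$, $s+p<i\leq t$. Set
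\begin{align*}
D_B(a)&=\max_{2\leq L\leq2+\log\ell}\Big\{(\ell-p)\Big(I_{a,L}(\nu_B)+\int R_{a,L}\,d\nu_B-\frac1L\Big)-2(L+1)^{p+1}\log(\ell+1)\Big\},\\
D_B^+(a)&=D_B(a)+r\log(1+|\bm X_{s+p}|).
\end{align*}
The extra term in $D_B^+$ charges a large count inherited from before the block. Both statistics depend only on the observations in $B$, and both are set to $-\infty$ when $\ell\leq p$.

\subsection{First Step: count the change-points}
Fix $\alpha\in(0,1)$, and put $u_j=\log(2j(j+1)/\alpha)$ and $\psi(i)=\log(i+3)+2\log\log(i+3)$. Start from $\sigma_0=0$. Let $\sigma_j$ be the first $t\leq n$ for which there is an $s\in(\sigma_{j-1},t)$ such that no $a\in\cR$ satisfies both
\begin{equation}\label{alarm}
D_{(\sigma_{j-1},s]}(a)\leq u_j\qquad\text{and}\qquad D_{(s,t]}(a)\leq u_j+\psi(s-\sigma_{j-1}).
\end{equation}
Stop when there is no such $t$. Let $\hat m$ be the number of alarms $\sigma_1,\sigma_2,\dots$, and put $\sigma_{\hat m+1}=n$.

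\begin{theorem}\label{T1}
Assume H.\ref{H1}--H.\ref{H3}. Then $\PP(\hat m>m)\leq\alpha/2$, whatever the segment lengths. For each $0<\kappa<K_*$ there is a constant $A$, depending only on $\kappa$, $\cA$ and the model class, with the following property. Put $\Lambda=\log(4c_0(m+1)/\alpha)$. If
\begin{equation}\label{spacing}
n_1\geq A\Lambda,\qquad n_{j+1}\geq\frac{\log n_j}{\kappa}+A\Lambda\quad(1\leq j\leq m),
\end{equation}
then there is an event $\Omega$ with $\PP(\Omega)\geq1-\alpha$ on which $\hat m=m$ and
\[
\tau_j<\sigma_j\leq\tau_j+\kappa^{-1}\log n_j+A\Lambda\qquad(1\leq j\leq m).
\]
\end{theorem}

\subsection{Second Step: confidence sets for the regimes}
For $1\leq j\leq\hat m+1$, let $e_j=\lfloor(\sigma_{j-1}+\sigma_j)/2\rfloor$ and
\[
\hat\cR_j=\{a\in\cR:D_{(\sigma_{j-1},e_j]}(a)\leq u_j\}.
\]
Only the first half of each stretch is used, because its end already belongs to the next segment.

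\subsection{Third Step: final estimates and confidence intervals}
For each candidate $k\in[e_j,\sigma_j]$, define
\[
U_j(k)=\max\Big\{0,\ \max_{e_j\leq s<k}\ \inf_{a\in\hat\cR_j}D^+_{(s,k]}(a),\ \max_{k<t\leq\sigma_j}\ \inf_{b\in\hat\cR_{j+1}}D^+_{(k,t]}(b)\Big\}.
\]
Let $\CI_j(u)$ be the smallest interval containing $\{k:U_j(k)\leq u\}$. We use two point estimates. The first, $\hat\tau_j$, is a minimizer of $U_j$. The second, $\bar\tau_j$, is the midpoint of $\CI_j(\log\hat m+\log\log(\hat m+2))$, or $\sigma_j$ if that interval is empty.

\begin{theorem}\label{T2}
Assume H.\ref{H1}--H.\ref{H3}, and let $0<\kappa<K_*$ and $0<\gamma<G_*$. The constant $A$ of Theorem \ref{T1} can be chosen, depending also on $\gamma$, so that (\ref{spacing}) implies the following for all $j\leq m$ and $u\geq0$. On $\Omega$, the length of $\CI_j(u)$ is at most $u/\gamma+A$. Moreover,
\[
\PP\big(\Omega\cap\{\tau_j\notin\CI_j(u)\}\big)\leq c_0e^{-u},\qquad
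\PP\big(\Omega\cap\{|\hat\tau_j-\tau_j|>u/\gamma+A\}\big)\leq c_0e^{-u}.
\]
\end{theorem}

Thus the intervals $\CI_j(\log(c_0\hat m/\alpha))$ have simultaneous coverage at least $1-2\alpha$.

\begin{corollary}\label{C1}
Assume H.\ref{H1}--H.\ref{H3} and take $\alpha=1/\log n$. Suppose that either
\begin{itemize}
\item $\log(m+1)=o(\log n)$ and $\min_jn_j\geq\kappa^{-1}\log n$ for some $0<\kappa<K_*$; or
\item $m$ is arbitrary and $\min_jn_j/\log n\to\infty$.
\end{itemize}
Then $\PP(\hat m=m)\to1$, and $\hat\tau_j-\tau_j=O_p(1)$ for each $j$. If $m\to\infty$, then for every $0<\gamma<G_*$,
\[
\PP\Big(\hat m=m,\ \max_{j\leq m}|\bar\tau_j-\tau_j|\leq\frac{\log m}{2\gamma}\Big)\rightarrow1.
\]
\end{corollary}

\subsection{Optimality of the constants}
A \emph{kernel of regime $a$} is a transition kernel $Q$ with $Q(\cdot|x)\in\cP_a(x)$ for every $x$. The lower bounds for a pair $(a,b)\in\cA$ use one of two conditions.

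\begin{assumption}\label{H4}
Each of $a$ and $b$ has a kernel whose entries $Q(y|x)$ are all positive.
\end{assumption}

\begin{assumption}\label{H5}
The regimes $a$ and $b$ share $\beta_1,\dots,\beta_p$, and $\beta_1>0$. They have kernels $Q_a,Q_b$ with two properties. First, $Q_a([y,\infty)|x)=y^{-r+o(1)}$ as $y\to\infty$, for each $x$. Second, the total variation distance between $Q_a(\cdot|x)$ and $Q_b(\cdot|x)$ tends to zero as $x_1\to\infty$, uniformly in $x_2,\dots,x_p$.
\end{assumption}

H.\ref{H5} describes, for example, a change of the innovation law in an INAR model with binomial, negative binomial or Poisson thinning, when the earlier innovations have tail index $r$. The second property holds there because a long sum of counting variables is close in total variation to each fixed shift of itself.

\begin{theorem}\label{T3}
Assume H.\ref{H1}, and let $(a,b)\in\cA$. The processes below satisfy H.\ref{H2}, and the estimates may use full knowledge of their kernels.

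{\rm(i)} Assume H.\ref{H4} and $K(a,b)<\kappa<\infty$. There are a law $\PP_0$ with the single regime $a$, and laws $\PP_1,\dots,\PP_N$ with regimes $a,b,a$, such that every estimate satisfies
\[
\liminf_{n\to\infty}\Big\{\PP_0(\hat m\neq0)+\max_{1\leq i\leq N}\PP_i(\hat m\neq2)\Big\}\geq1.
\]
Under $\PP_i$ the middle segment has length $\lfloor\kappa^{-1}\log n\rfloor$, and the other two have length at least $n/3$.

{\rm(ii)} Assume either H.\ref{H4} and $\Gamma(a,b)<\gamma<\infty$, or H.\ref{H5} and $\lambda(a,b)<\gamma<\infty$. Let $m\to\infty$, and suppose $\Delta=\lfloor n/(m+1)\rfloor$ satisfies $\Delta/\log n\to\infty$. There is a finite family of laws, each with $m$ changes alternating between $a$ and $b$ and with $\min_jn_j\geq\Delta/2$, such that all estimates $\tilde\tau_1,\dots,\tilde\tau_m$ satisfy
\[
\min_{\PP\text{ in the family}}\PP\Big(\max_{j\leq m}|\tilde\tau_j-\tau_j|\leq\frac{\log m}{2\gamma}\Big)\rightarrow0.
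\]
\end{theorem}

For two alternating regimes satisfying H.\ref{H4}, the critical radius is therefore $\log m/(2\Gamma)$ when the dominant roots differ. It is $\log m/(2\min\{\Gamma,r\log(1/\rho)\})$ when H.\ref{H5} holds.

The reason for the second term is simple. Just before one of the $m$ changes there is typically a count of size $m^{1/r+o(1)}$. It needs about $\log m/(r\log(1/\rho))$ steps to decay, and during that time the thinning noise drowns the innovations. If the root changes, the decay itself reveals the change.

\section{Two applications}
The first result determines both minimax constants when, as in \cite{SW}, the jumps are restricted only by a lower bound on their size.

\begin{corollary}\label{C2}
In the conditional mean class, let $\cA=\{(\bm\theta,\bm\theta'):\|\bm\theta-\bm\theta'\|\geq\epsilon_\theta\}$, where $0<\epsilon_\theta\leq1/\delta-\delta$. Then $0<K_*<\infty$ and
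\[
G_*=\min\Big\{\inf_{\cA}\Gamma,\ \frac rp\log\frac1{1-\delta}\Big\}>0.
\]
Fix $\epsilon\in(0,1)$.

{\rm(i)} Let $2\leq m_n=n^{o(1)}$. Over processes with at most $m_n$ changes, uniformly consistent estimation of $m$ is possible at minimal spacing $(1+\epsilon)\log n/K_*$, and impossible at minimal spacing $(1-\epsilon)\log n/K_*$.

{\rm(ii)} Let $m$ and $\Delta$ be as in Theorem \ref{T3}(ii). Over processes with $m$ changes and spacing at least $\Delta/2$, (\ref{goal}) is uniformly attainable with $h=(1+\epsilon)\log m/(2G_*)$, and not with $h=(1-\epsilon)\log m/(2G_*)$.
\end{corollary}

The second result shows that $\lambda$ cannot be absorbed into $\Gamma$.

\begin{proposition}\label{P2}
Let $Z$ be a count with $\E Z^r<\infty$ and $\PP(Z\geq y)=y^{-r+o(1)}$. In the Markov class, consider two INAR(1) regimes with Poisson thinning and $\beta_1=1/2$. The innovations are ${\rm Poi}(\mu)+Z$ under $a$, with independent summands, and ${\rm Poi}(1)$ under $b$. Choose $\delta$ and $v$ so that both belong to the class. Then $\Gamma(a,b)\to\infty$ as $\mu\to\infty$, while for every sufficiently large $\mu$ the critical radius is $\log m/(2r\log2)$.
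\end{proposition}

\section{Computational issues}
Apart from the model class, the only input is the level $\alpha$. In the setting of Corollary \ref{C1}, the proof uses alarm windows of length $O(\log n)$ only. The corollary therefore remains true if we require $t-s\leq(\log n)^2$ in the first step and use only the last $(\log n)^2$ times of $[e_j,\sigma_j]$ in the third. The scan then inspects $O(n(\log n)^2)$ blocks. The minimization over $q$ in (\ref{IL}) is convex. The search over regimes need not be, and we claim no bound on its cost.

\section{Conclusion and discussion}
The radius $d(\log n)^3$ and the spacing $\epsilon n$ of the LRSM theory can be replaced, to first order, by $\log m/(2G_*)$ and $\log n/K_*$. Neither constant can be improved in the minimax sense. With heavy tails, persistence limits the accuracy of localization separately from the information between the regimes.

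Some limitations remain. The constant $A$ comes from compactness and is not explicit. The spacing constant is sharp only for $m=n^{o(1)}$. For an individual pair with $\lambda<\Gamma$ that fails H.\ref{H5}, our two bounds on the radius need not match. This can occur when different coefficient vectors share a dominant root. The bound (\ref{mom}) must be known, and it is conditional, so our assumptions do not formally contain those of \cite{SW}. For instance, they exclude Pegram mixtures on $\mathbb N_0$. We have not treated order selection or limit distributions, and we report no numerical experiments.

\section*{Appendix}
We begin with five lemmas. Only the first is probabilistic. The other four are deterministic, and in Lemmas \ref{L4} and \ref{L5} a block may carry any string of counts.

For fixed $x$, the laws in $\bigcup_a\cP_a(x)$ have bounded means. Hence, by H.\ref{H1}, if $a_k\to a$ and $q_k\in\cP_{a_k}(x)$, a subsequence of $q_k$ converges to a member of $\cP_a(x)$. In particular, the minimum in (\ref{IL}) is attained. The log-sum inequality shows that each inner sum in (\ref{IL}) is at least $-2/L$, and that $I_{a,L}\leq I_a$. We also use the entropy inequality $\KL(\mu\|q)\geq\int f\,d\mu-\log\int e^fdq$, valid for $f\geq0$ with $\int e^fdq<\infty$.

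\begin{lemma}\label{L1}
Let $B=(s,t]$ lie in segment $j$ and have length $\ell>p$. For all real $u$,
\[
\PP(D_B(a_j)>u\,|\,\cF_{s+p})\leq\frac{e^{-u}}{(\ell+1)^2},\qquad
\PP(D_B^+(a_j)>u)\leq\frac{c_0e^{-u}}{(\ell+1)^2}.
\]
\end{lemma}

\pf{Lemma \ref{L1}}
Write $a=a_j$ and fix $L$. The table of counts of the pairs $(\bm X_{i-1},\min(X_i,L))$ with $|\bm X_{i-1}|\leq L$ takes at most $(\ell+1)^{(L+1)^{p+1}}$ values. Fix one table. For a state $x$ occurring in it, let $\mu_x$ be its normalized row and let $q_x$ attain the minimum in (\ref{IL}). Put $f_x(y)=\mu_x(y)/(q_x^L(y)+L^{-2})$ for $0\leq y\leq L$. For all other states put $f_x=1$. Then $0\leq f_x\leq L^2$.

For $x$ in the table and $q\in\cP_a(x)$, differentiation along the segment from $q_x$ to $q$ gives $\sum_yf_x(y)q^L(y)\leq\sum_yf_x(y)q_x^L(y)\leq1$. By (\ref{mom}), for every $x$ and $q\in\cP_a(x)$,
\[
\sum_yq(y)f_x(\min(y,L))e^{R_{a,L}(x,y)}\leq1+L^2L^{-3}\leq e^{1/L}.
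\]
So the product of the factors $f_{\bm X_{i-1}}(\min(X_i,L))\exp\{R_{a,L}(\bm X_{i-1},X_i)-1/L\}$ over $s+p<i\leq t$ has conditional mean at most one. When the observed table is the fixed one, the logarithm of this product is $(\ell-p)(I_{a,L}(\nu_B)+\int R_{a,L}\,d\nu_B-1/L)$.

Markov's inequality and a sum over tables and over $L$ give the bound
\[
e^{-u}\sum_{L\geq2}(\ell+1)^{-(L+1)^{p+1}}\leq e^{-u}(\ell+1)^{-2}.
\]
For $D_B^+$, replace $u$ by $u-r\log(1+|\bm X_{s+p}|)$ and take expectations.\done

\begin{lemma}\label{L2}
Let $a_k\to a$. Let probabilities $\nu_k$ converge pointwise to a measure $\nu$, with $\nu_k(x)\to\nu(x)$ for every $x$. Then $\liminf_{L\to\infty}\liminf_{k\to\infty}I_{a_k,L}(\nu_k)\geq I_a(\nu)$.
\end{lemma}

\pf{Lemma \ref{L2}}
For fixed $L$, the inner sum in (\ref{IL}) is bounded and continuous in its two laws. Taking convergent subsequences of minimizers gives $\liminf_kI_{a_k,L}(\nu_k)\geq I_{a,L}(\nu)$.

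Now fix $x$ with $\nu(x)>0$, and put $\mu=\nu(\cdot|x)$. Let $q_L$ be the minimizer at level $L$. Pass to a subsequence that realizes the lower limit of the minima and along which $q_L\to q\in\cP_a(x)$. For $L\geq L_0$, merging the values $y\geq L_0$ shows that the minimum is at least
\[
\sum_{y\leq L_0}\mu^{L_0}(y)\log\frac{\mu^{L_0}(y)}{q_L^{L_0}(y)+2/L}\longrightarrow\KL(\mu^{L_0}\|q^{L_0}).
\]
The last quantity increases to $\KL(\mu\|q)$ as $L_0\to\infty$. Fatou's lemma in $x$ finishes the proof.\done

The next lemma says that a path can stay high only by paying in residuals.

\begin{lemma}\label{L3}
Let $a\in\cR$, $\varrho\in(\rho_a,1)$, $L\geq2$ and $\eta>0$. There are a neighbourhood of $a$, a level $M$, and a function $F$ with $0\leq F(x)\leq r\log(1+|x|)$, such that for all $a'$ in the neighbourhood and all $x,y$,
\begin{equation}\label{drift}
F(x\oplus y)-F(x)\leq R_{a',L}(x,y)+\eta-r\log(1/\varrho)\,\mathbf 1\{|x|>M\}.
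\end{equation}
\end{lemma}

\pf{Lemma \ref{L3}}
Take $\rho_a<\varrho_1<\varrho_2<\varrho$. Choose numbers $\bar\beta_k$ strictly larger than the slopes of $a$, with $\sum_k\bar\beta_k\varrho_1^{-k}=1$. They also dominate the slopes of all $a'$ near $a$. Put
\begin{equation}\label{V}
V(x)=\sum_{k=1}^p\omega_kx_k,\qquad\omega_k=\sum_{i=k}^p\bar\beta_i\varrho_1^{k-1-i}.
\end{equation}
Then $\omega_k>0$, $\omega_1=1$ and $\varrho_1\omega_k=\bar\beta_k+\omega_{k+1}$, with $\omega_{p+1}=0$. Hence $V(x\oplus y)=\varrho_1V(x)+y-\sum_k\bar\beta_kx_k$.

Write $R=R_{a',L}(x,y)\geq0$. We have $|y-\xi_{a'}(x)|\leq e^{R/r}(L^3v(x))^{1/r}$ and $v(x)^{1/r}=o(|x|)$. So there is a constant $C$ with
\[
V(x\oplus y)\leq e^{R/r}(\varrho_2V(x)+C).
\]
Let $F=r\log(1+V/M_0)$, where $M_0\geq\max_k\omega_k$ and $r\log(1+C/M_0)\leq\eta$. Then
\[
F(x\oplus y)-F(x)\leq R+r\log\frac{M_0+C+\varrho_2V(x)}{M_0+V(x)}.
\]
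The fraction is always at most $1+C/M_0$, and it is at most $\varrho$ for large $|x|$.\done

\begin{lemma}\label{L4}
Let $B_k$ be blocks with lengths $\ell_k\to\infty$. Suppose $\nu_k=\nu_{B_k}$ converges pointwise to a measure $\nu$ of total mass $w\in[0,1]$. Let $a_k\to a$, $b_k\to b$ and $0\leq g<\infty$.

{\rm(a)} If $\limsup D_{B_k}(a_k)/\ell_k\leq g$, then $\nu$ is balanced and $I_a(\nu)\leq g$.

{\rm(b)} If $\limsup D^+_{B_k}(a_k)/\ell_k\leq g$, then $I_a(\nu)+(1-w)r\log(1/\rho_a)\leq g$.

{\rm(c)} If the hypothesis of {\rm(b)} holds for both $a_k$ and $b_k$, and $\rho_a\neq\rho_b$, then $w=1$.
\end{lemma}

\pf{Lemma \ref{L4}}
Put $N=\ell_k-p$, and let $\bm x_0,\dots,\bm x_N$ be the successive states in $B_k$.

(a) For every fixed $L$,
\[
\limsup_k\Big\{I_{a_k,L}(\nu_k)+\int R_{a_k,L}\,d\nu_k\Big\}\leq g+1/L.
\]
In particular $\int R_{a_k,2}\,d\nu_k$ is bounded. For fixed $x$, $R_{a_k,2}(x,y)\to\infty$ as $y\to\infty$, uniformly in $k$. So no mass escapes in $y$, and $\nu_k(x)\to\nu(x)$. Lemma \ref{L2} gives $I_a(\nu)\leq g$.

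Under $\nu_k$, the laws of $x$ and $x\oplus y$ differ by at most $1/N$ at each point. By Fatou's lemma, the distribution of $x\oplus y$ under $\nu$ is dominated by that of $x$. Both have mass $w$, so they are equal. We also note that, for each $M$,
\begin{equation}\label{lost}
\lim_k\nu_k(|x|>M)=1-\nu(|x|\leq M)\geq1-w.
\end{equation}

(b) Since $D\leq D^+$, part (a) applies. Sum (\ref{drift}) along the block. For large $k$,
\[
\int R_{a_k,L}\,d\nu_k+\frac{r\log(1+|\bm x_0|)}N\geq r\log(1/\varrho)\,\nu_k(|x|>M)-\eta.
\]
Use (\ref{lost}), and then let $\eta\downarrow0$ and $\varrho\downarrow\rho_a$. For each $L$ this gives
\[
\liminf_kI_{a_k,L}(\nu_k)+(1-w)r\log(1/\rho_a)\leq g+1/L.
\]
Now apply Lemma \ref{L2}.

(c) Assume $\rho_a>\rho_b$. We first find an integer $T\geq p$ with the following property. If nonnegative reals $z_{1-p},\dots,z_T$ satisfy $z_t=\sum_{i=1}^p\beta_iz_{t-i}$ for $1\leq t\leq T$, both with the slopes of $a$ and with those of $b$, then the last state $\bm z_T$ is zero.

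Define $V_a$ by (\ref{V}), using the slopes of $a$ and $\rho_a$ in place of $\bar\beta_i$ and $\varrho_1$. Its weights are nonnegative, the first is one, and $V_a(\bm z_t)=\rho_a^tV_a(\bm z_0)$. Hence $z_t\leq V_a(\bm z_0)$ for $t\geq1$, and $|\bm z_p|\leq pV_a(\bm z_0)$. Next apply (\ref{V}) to $b$ with $\varrho_1\in(\rho_b,\rho_a)$. This gives $|\bm z_T|\leq C\varrho_1^T|\bm z_p|$. Therefore
\[
\rho_a^TV_a(\bm z_0)=V_a(\bm z_T)\leq C'\varrho_1^TV_a(\bm z_0),
\]
where $C'$ does not depend on $T$ or on the sequence. For a large fixed $T$ this forces $V_a(\bm z_0)=0$, and so $\bm z_T=0$.

Return to the blocks. For all $a',x,y$, with a constant $C_0\geq1$,
\begin{equation}\label{onestep}
1+|x\oplus y|\leq C_0e^{R_{a',2}(x,y)/r}(1+|x|).
\end{equation}
Fix $H>0$. Call an index $t\leq N-T$ \emph{regular} if $R_{a_k,2}\leq H$ and $R_{b_k,2}\leq H$ at each of the next $T$ transitions. Put $\phi_t=\log(1+|\bm x_t|)$. We claim that there is an $M$ such that, for all large $k$, every regular $t$ with $|\bm x_t|>M$ satisfies $\phi_{t+T}\leq\phi_t-H$.

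Otherwise there are violating stretches with $k\to\infty$ and $|\bm x_t|\to\infty$. By (\ref{onestep}) their states are $O(|\bm x_t|)$. By regularity and $v(x)=o(|x|^r)$, their residuals under both regimes are $o(|\bm x_t|)$. Divide by $|\bm x_t|$ and pass to a subsequence. The limit satisfies both recursions and has $|\bm z_T|\geq e^{-H}$, which contradicts the choice of $T$.

By hypothesis, $\phi_0$ and the sums of $R_{a_k,2}$ and $R_{b_k,2}$ over the block are $O(N)$. By (\ref{onestep}), the total upward variation of $\phi$ is $O(N)$. Since $\phi\geq0$, so is its total downward variation. Each transition belongs to at most $T$ stretches. Hence there are at most $C_1TN/H$ regular indices with $|\bm x_t|>M$, and at most $C_1TN/H+T$ indices $t<N$ that are not regular. Here $C_1$ does not depend on $H$. By (\ref{lost}), $1-w\leq2C_1T/H$. Let $H\to\infty$.\done

\begin{lemma}\label{L5}
The following statements hold for every block $B$, every $u\geq1$, every $(a,b)\in\cA$ and all $a',b'\in\cR$, with constants that do not depend on these objects.

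{\rm(a)} Given $\zeta>0$ and $\epsilon\in(0,1]$, there is an $A_0$ as follows. Suppose $|B|\geq A_0u$ and $D_B^+(a)\leq u$. If a sub-block $B'$ has $|B'|\geq\epsilon|B|$ and $\max\{D_{B'}(a),D_{B'}(a')\}\leq2u$, then $d(a,a')<\zeta$.

{\rm(b)} Given $0<\kappa'<K_*$, there are $\zeta>0$ and $A_1$ as follows. If $|B|\geq A_1u$, $D_B^+(b)\leq u$ and $d(a,a')<\zeta$, then $D_B(a')>\kappa'|B|$.

{\rm(c)} Given $0<\gamma<G_*$, there are $\zeta>0$ and $A_2$ as follows. If $d(a,a')<\zeta$, $d(b,b')<\zeta$ and $\max\{D_B^+(a'),D_B^+(b')\}\leq u$, then $|B|\leq u/\gamma+A_2$.
\end{lemma}

\pf{Lemma \ref{L5}}
Suppose a statement fails. Take counterexamples with $A_i\to\infty$, and in (b) and (c) also with $\zeta\to0$. Their lengths tend to infinity. Along a subsequence all regimes converge and all empirical laws converge pointwise. We keep the same letters for the limiting regimes, and write $\nu$, of mass $w$, for the limit of $\nu_B$.

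(a) Lemma \ref{L4}(b) with $g=0$ gives $w=1$, so the laws $\nu_B$ are tight. Eventually $\nu_{B'}\leq(2/\epsilon)\nu_B$, so the limit $\nu'$ of $\nu_{B'}$ is a probability. By Lemma \ref{L4}(a), $\nu'\in\cB$ and $I_a(\nu')=I_{a'}(\nu')=0$. As $d(a,a')\geq\zeta$, this contradicts H.\ref{H3}.

(b) Lemma \ref{L4}(a,b) gives $w=1$, $\nu\in\cB$, $I_b(\nu)=0$ and $I_a(\nu)\leq\kappa'$. This contradicts $K(a,b)>\kappa'$.

(c) Lemma \ref{L4} applies to both regimes with $g=\gamma$. If $\rho_a\neq\rho_b$, then $w=1$ and $\gamma\geq\Gamma(a,b)$. If $\rho_a=\rho_b$, the homogeneity of $I_a$ and $I_b$ gives
\[
\gamma\geq\max\{I_a(\nu),I_b(\nu)\}+(1-w)\lambda(a,b)\geq w\Gamma(a,b)+(1-w)\lambda(a,b).
\]
Both conclusions contradict $\gamma<G_*$.\done

\pf{Proposition \ref{P1}}
We have $K\geq\Gamma$ and $\lambda\geq(r/p)\log(1/(1-\delta))$. It remains to show $\inf_\cA\Gamma>0$. Otherwise there are $(a_k,b_k)\to(a,b)$ in $\cA$ and $\nu_k\in\cB$ with $I_{a_k}(\nu_k)\to0$ and $I_{b_k}(\nu_k)\to0$. The entropy inequality and (\ref{mom}) give $\int R_{a_k,L}\,d\nu_k\leq I_{a_k}(\nu_k)+L^{-3}$.

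Take $F$ from Lemma \ref{L3}, and let $k$ be large. By balance, $\min(F(x\oplus y),H)-\min(F(x),H)$ has $\nu_k$-integral zero. It is bounded above by the integrable function $R_{a_k,L}+\eta$. Letting $H\to\infty$ and using the reverse Fatou lemma, the left side of (\ref{drift}) has nonnegative integral. Hence
\[
r\log(1/\varrho)\limsup_k\nu_k(|x|>M)\leq L^{-3}+\eta.
\]
As $L$ and $\eta$ are arbitrary, the $x$-marginals are tight. By balance, so are the $\nu_k$. Any limit point $\nu$ lies in $\cB$, and Lemma \ref{L2} gives $I_a(\nu)=I_b(\nu)=0$. This contradicts H.\ref{H3}.\done

\pf{Theorem \ref{T1}}
The alarms are stopping times. When the $j$th round is run from $\sigma_{j-1}<n$, let $i$ be the segment containing $\sigma_{j-1}+1$. Let $E_j$ be the event that this round is run and $a_i$ violates an inequality of (\ref{alarm}) on a block inside $(\sigma_{j-1},\tau_i]$. We have $\sum_{\ell\geq2}(\ell+1)^{-2}\leq1/2$ and $\sum_{k\geq1}e^{-\psi(k)}\leq1/\log3<1$. Conditioning on the value of $\sigma_{j-1}$ and using Lemma \ref{L1}, we get $\PP(E_j)\leq e^{-u_j}$. Thus $\PP(\bigcup_jE_j)\leq\alpha/2$. Outside this union, each alarm $\sigma_j$ has a change-point in $(\sigma_{j-1},\sigma_j)$, so $\hat m\leq m$. This proves the first assertion, and the whole theorem when $m=0$.

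For $1\leq j\leq m$, define
\[
Z_j=\max\Big\{0,\ \max_{\tau_{j-1}\leq s<\tau_j}D^+_{(s,\tau_j]}(a_j),\ \max_{\tau_j<t\leq\tau_{j+1}}D^+_{(\tau_j,t]}(a_{j+1})\Big\}.
\]
By Lemma \ref{L1},
\begin{equation}\label{Z}
\PP(Z_j>u)\leq c_0e^{-u},\qquad u\geq0.
\end{equation}
Let $\Omega$ be the event that no $E_j$ occurs and $\max_jZ_j\leq\Lambda$. Then $\PP(\Omega)\geq1-\alpha$. Note that $\Lambda\geq1$, and $u_j\leq2\Lambda$ for $j\leq m+1$.

\emph{Choice of constants.} Take $\kappa<\kappa_1<\kappa'<K_*$ and put $\epsilon=1-\kappa/\kappa_1$. Take $\zeta$ and $A_1$ from Lemma \ref{L5}(b); any smaller $\zeta$ also works. Put
\[
d_j=\big\lceil(2\Lambda+\psi(n_j))/\kappa'+A_1\Lambda\big\rceil,\qquad d_0=0.
\]
Since $\psi(i)\sim\log i$, we have $d_j\leq\kappa_1^{-1}\log n_j+C\Lambda$, with $C$ independent of $A$. Under (\ref{spacing}) every $n_j$ is at least $A\Lambda$. So for large $A$,
\begin{equation}\label{dj}
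d_j\leq(1-\epsilon)n_{j+1},\qquad d_j\leq\epsilon n_j\qquad(1\leq j\leq m).
\end{equation}
We also require $A\geq\max\{C,6/\epsilon,A_0\}$, where $A_0$ comes from Lemma \ref{L5}(a) with $\zeta$ and $\epsilon/3$.

\emph{Induction on $\Omega$.} Suppose $\tau_{j-1}\leq\sigma_{j-1}\leq\tau_{j-1}+d_{j-1}$, which is true for $j=1$. By (\ref{dj}),
\begin{equation}\label{train}
\tau_j-\sigma_{j-1}\geq\epsilon n_j.
\end{equation}
As $E_j$ does not occur, there is no alarm in $(\sigma_{j-1},\tau_j]$. For $j=m+1$ this gives $\hat m=m$.

For $j\leq m$, take $s=\tau_j$ and $t=\tau_j+d_j<\tau_{j+1}$. Let $a'$ satisfy the first inequality in (\ref{alarm}). Apply Lemma \ref{L5}(a) with $u=\Lambda$, with $B$ the whole $j$th segment, and with $B'=(\sigma_{j-1},\tau_j]$. It gives $d(a_j,a')<\zeta$. Lemma \ref{L5}(b) then yields
\[
D_{(s,t]}(a')>\kappa'd_j\geq2\Lambda+\psi(n_j)\geq u_j+\psi(s-\sigma_{j-1}).
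\]
So no regime satisfies both inequalities, and $\tau_j<\sigma_j\leq\tau_j+d_j$.\done

\pf{Theorem \ref{T2}}
In the preceding proof, choose $\zeta$ small enough for Lemma \ref{L5}(c) as well, and take $A\geq A_2+1/\gamma$. Work on $\Omega$, with $m\geq1$.

By (\ref{dj}) and (\ref{train}), $\sigma_j-\tau_j\leq\tau_j-\sigma_{j-1}$ for all $j\leq m+1$. Hence $e_j\leq\tau_j$. So the block $(\sigma_{j-1},e_j]$ lies in segment $j$, and its length is at least $\lfloor\epsilon n_j/2\rfloor\geq\epsilon n_j/3$. As $E_j$ does not occur, $a_j\in\hat\cR_j$. The whole $j$th segment is among the blocks defining $Z_{\min(j,m)}$. Lemma \ref{L5}(a) therefore shows that every member of $\hat\cR_j$ is within $\zeta$ of $a_j$.

Let $k<k'$ satisfy $U_j(k)\leq u$ and $U_j(k')\leq u$. The block $(k,k']$ enters both statistics. So there are $a'\in\hat\cR_j$ and $b'\in\hat\cR_{j+1}$ with $D^+_{(k,k']}(a')\leq u+1$ and $D^+_{(k,k']}(b')\leq u+1$. Lemma \ref{L5}(c) gives $k'-k\leq(u+1)/\gamma+A_2\leq u/\gamma+A$.

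Finally, $\tau_{j-1}\leq e_j\leq\tau_j<\sigma_j\leq\tau_{j+1}$. Thus $\tau_j$ is a candidate, and $U_j(\hat\tau_j)\leq U_j(\tau_j)\leq Z_j$. If $Z_j\leq u$, both $\tau_j$ and $\hat\tau_j$ lie in $\CI_j(u)$. Now use (\ref{Z}).\done

\pf{Corollary \ref{C1}}
Here $\Lambda=\log(m+1)+\log\log n+O(1)$. In the first case, (\ref{spacing}) eventually holds with $\kappa$ replaced by any fixed number in $(\kappa,K_*)$. In the second case it eventually holds for all fixed $\kappa$ and $A$. Theorems \ref{T1} and \ref{T2} give the first two conclusions.

For the last one, apply Theorem \ref{T2} with $\gamma'\in(\gamma,G_*)$ and $u=\log m+\log\log(m+2)$. With probability at least $1-\alpha-c_0/\log(m+2)$, the event $\Omega$ occurs and all intervals cover. Each midpoint then has error at most $u/(2\gamma')+A/2$, which is below $\log m/(2\gamma)$ for large $m$.\done

\pf{Theorem \ref{T3}}
All processes start from the zero state and use kernels $Q_a,Q_b$ of the two regimes at all times. They therefore satisfy H.\ref{H2}, and their states are uniformly tight.

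For a kernel $Q$ put $H(\nu|Q)=\sum_x\nu(x)\KL(\nu(\cdot|x)\|Q(\cdot|x))$, which is convex in $\nu$. Under H.\ref{H4}, if $I_a(\nu)<g$, some positive kernel $Q_a$ of regime $a$ has $H(\nu|Q_a)<g$. To construct it, choose near-minimizers at every state and mix them with a positive kernel, giving the latter weight $\eta$. Mixing raises $H$ by at most $-\log(1-\eta)$.

\emph{Part (i).} Fix $\kappa'\in(K(a,b),\kappa)$. Choose $\nu\in\cB$ with $I_b(\nu)=0$ and a positive $Q_a$ with $H(\nu|Q_a)<\kappa'$. The states charged by $\nu$ split into closed positive recurrent classes of the kernel $\nu(\cdot|x)$, and $H(\nu|Q_a)$ is an average over these classes. So we may assume that there is only one class, $\mathcal C$.

On $\mathcal C$ put $Q_b(\cdot|x)=\nu(\cdot|x)$. This law lies in the closed set $\cP_b(x)$, because $I_b(\nu)=0$. Elsewhere use a positive kernel of regime $b$. From every state, the $Q_b$-chain can reach $\mathcal C$ within $p$ steps. Its means are bounded, so by Fatou's lemma it almost surely visits some state infinitely often. Hence it almost surely enters $\mathcal C$.

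By the ergodic theorem, the log-likelihood ratio of $Q_b$ to $Q_a$ over $\ell$ steps, divided by $\ell$, tends to $H(\nu|Q_a)$ under $Q_b$. Let $g_\ell(x)$ be the $Q_b$-probability, starting from $x$, that this likelihood ratio is at most $e^{\kappa'\ell}$. Then $g_\ell(x)\to1$ for each $x$.

Put $\ell=\lfloor\kappa^{-1}\log n\rfloor$, $N=\lfloor n/(4\ell)\rfloor$ and $s_i=\lceil n/3\rceil+(i-1)\ell$. Let $\PP_0$ use $Q_a$ throughout. Let $\PP_i$ use $Q_b$ on $(s_i,s_i+\ell]$ and $Q_a$ elsewhere. Write $Y_i=d\PP_i/d\PP_0$ and $Y_i'=Y_i\mathbf 1\{Y_i\leq e^{\kappa'\ell}\}$. Under $\PP_0$, the variables $Y_i'-g_\ell(\bm X_{s_i})$ are martingale differences with variances at most $e^{\kappa'\ell}\leq n^{\kappa'/\kappa}$. Therefore
\[
\E_0\Big|\frac1N\sum_{i=1}^NY_i-1\Big|\leq\Big(\frac{n^{\kappa'/\kappa}}N\Big)^{1/2}+2\max_i\E_0\big(1-g_\ell(\bm X_{s_i})\big)\rightarrow0,
\]
where the last term is handled by tightness. The total variation distance between $\PP_0$ and $N^{-1}\sum_i\PP_i$ tends to zero, which proves (i).

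\emph{Part (ii).} Starting from a state $x$, consider two laws for the next $\ell+1$ observations. Both use $Q_a$ for the first observation. For the remaining $\ell$, one uses $Q_a$ and the other uses $Q_b$. Let $\varphi_\ell(x)$ be the sum, over all strings, of the smaller of the two probabilities. We show that, for suitable kernels and some $\gamma'<\gamma$,
\begin{equation}\label{aff}
\varphi_\ell(x)\geq e^{-\gamma'\ell}\qquad\text{for each $x$ and all }\ell\geq\ell_0(x).
\end{equation}

\emph{Proof of (\ref{aff}) under H.\ref{H4}.} Fix $\Gamma(a,b)<g<\gamma'<\gamma$. Choose $\nu\in\cB$ and positive kernels with $H(\nu|Q_a)<g$ and $H(\nu|Q_b)<g$. Every pair $(x,y)$ occurs in a periodic string. The empirical law of one period is balanced and has finite $H$ for both kernels. A countable mixture of such laws, with rapidly decreasing weights, is positive and balanced and still has finite $H$. Mixing a little of it into $\nu$, we may assume that $\nu$ is positive.

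The kernel $\nu(\cdot|x)$ is then irreducible and positive recurrent. Under it, from any state, its likelihood ratios to $Q_a$ and to $Q_b$ over $\ell$ steps are both at most $e^{g\ell}$ with probability tending to one. Fixing the first observation to be zero, we obtain $\varphi_\ell(x)\geq\frac12Q_a(0|x)e^{-g\ell}$ for large $\ell$. This gives (\ref{aff}).

\emph{Proof of (\ref{aff}) under H.\ref{H5}.} Write $\rho=\rho_a>0$, and let $V_a$ be as in the proof of Lemma \ref{L4}(c). Consider the cone
\[
\mathcal K=\{x:x_1\geq(\beta_1/2)^{k-1}x_k\text{ for all }k\leq p\}.
\]
On $\mathcal K$, the quantities $x_1$, $|x|$ and $V_a(x)$ are comparable. Fix $\eta\in(0,1/2)$, and call a transition \emph{good} if $y\geq(1-\eta)\xi_a(x)$. A good transition from $\mathcal K$ stays in $\mathcal K$ and satisfies $V_a(x\oplus y)\geq(1-\eta)\rho V_a(x)$. By (\ref{mom}) and Markov's inequality,
\[
\sum_{y\text{ good}}\min\{Q_a(y|x),Q_b(y|x)\}\geq1-\|Q_a(\cdot|x)-Q_b(\cdot|x)\|_{\rm TV}-\frac{v(x)}{(\eta\beta_1x_1)^r}.
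\]
So there is an $M$ such that the right side is at least $1-\eta$ whenever $x\in\mathcal K$ and $V_a(x)\geq M$.

Now fix the starting state $x$, and require the first observation to be at least $y_\ell=M((1-\eta)\rho)^{-\ell}$. For large $\ell$ we have $y_\ell\geq|x|$, so the new state lies in $\mathcal K$ and has $V_a\geq y_\ell$. Along $\ell$ good transitions, $V_a$ stays at least $M$. The minimum of two products is at least the product of the minima. Hence
\[
\varphi_\ell(x)\geq Q_a([y_\ell,\infty)|x)(1-\eta)^\ell
=\exp\Big\{-\ell\Big(r\log\frac1\rho+(r+1)\log\frac1{1-\eta}+o(1)\Big)\Big\}.
\]
For small $\eta$ this gives (\ref{aff}).

\emph{From (\ref{aff}) to the lower bound.} Put $\ell=\lfloor\gamma^{-1}\log m\rfloor+1$ and $s_j=j\Delta$. For even $j$ let $\tau_j=s_j$. For odd $j$, choose $\tau_j$ independently and uniformly from $\{s_j+1,s_j+1+\ell\}$. Let the regimes be $a,b,a,b,\dots$. For large $n$ all segments have length at least $\Delta/2$. Estimates with all errors at most $\log m/(2\gamma)<\ell/2$ determine every one of these binary choices.

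The $j$th choice affects only the likelihood factors on $(s_j,s_j+1+\ell]$. So the choices are independent given the data. The best probability of recovering all of them is $\E\prod_{j\text{ odd}}\pi_j$, where $\pi_j$ is the larger of the two posterior probabilities and the expectation is under the mixture.

Write $\varphi_j=\varphi_\ell(\bm X_{s_j})$. The variable $\pi_j$ is $\cF_{s_{j+1}}$-measurable. The $j$th choice is independent of $\cF_{s_j}$, so $\E(\pi_j|\cF_{s_j})=1-\varphi_j/2$. Hence $W=\prod_{j\text{ odd}}\pi_j/(1-\varphi_j/2)$ has mean one, and
\[
\prod_{j\text{ odd}}\pi_j\leq W\exp\Big(-\frac12\sum_{j\text{ odd}}\varphi_j\Big).
\]
Fix $M'>0$. With probability at least $1-2c_0/M'$, at least half of the odd indices have $|\bm X_{s_j}|\leq M'$. There are finitely many such states, so (\ref{aff}) gives, for large $m$,
\[
\E\prod_{j\text{ odd}}\pi_j\leq\frac{2c_0}{M'}+\exp\Big(-\frac m8e^{-\gamma'\ell}\Big).
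\]
The last term tends to zero because $\gamma'<\gamma$. Let $M'\to\infty$. The minimum over the family is at most the average, which proves (ii).\done

\pf{Corollary \ref{C2}}
For large $c$, the class contains the kernel ${\rm Poi}(\xi(\bm\theta,x))$. So H.\ref{H4} holds. Two such kernels have a finite Kullback--Leibler rate, so $K_*<\infty$.

Let $Z$ have mean $\delta/2$, a finite $r$th moment and tail $y^{-r+o(1)}$. For large $c$, the class also contains the law of the independent sum ${\rm Poi}(\xi(\bm\theta,x)-\delta/2)+Z$. Hence H.\ref{H5} holds for each pair in $\cA$ that has $\beta_1>0$ and differs only in the intercept. The dominant roots of such pairs come arbitrarily close to the maximum $(1-\delta)^{1/p}$. This proves the formula for $G_*$.

It follows that Theorem \ref{T3}(ii) applies to some pair for every finite $\gamma>G_*$. Likewise, Theorem \ref{T3}(i) applies to some pair for every finite $\kappa>K_*$. These facts give the two impossibility statements. The other two follow from Corollary \ref{C1}, whose proof is uniform over the class.\done

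\pf{Proposition \ref{P2}}
Fix $g>0$, and let $\nu\in\cB$ satisfy $I_b(\nu)\leq g$. The kernel of $b$ is ${\rm Poi}(1+x/2)$. Apply the entropy inequality with $f(y)=\min(y,M)\log2$ and use balance:
\[
g\geq\sum_x\nu(x)\big\{\min(x,M)\log2-\min(M\log2,1+x/2)\big\}
\geq\Big(\log2-\frac12\Big)\sum_{x\leq M}x\nu(x)-1.
\]
Letting $M\to\infty$ shows that the common mean of $x$ and $y$ under $\nu$ is at most $6(g+1)$. So the event $\{y\leq12(g+1)\}$ has $\nu$-probability at least $1/2$.

Under regime $a$, the conditional probability of this event is at most $\epsilon_\mu=\PP({\rm Poi}(\mu)\leq12(g+1))$ at every state. Data processing gives $I_a(\nu)\geq\frac12\log(1/\epsilon_\mu)-\log2$, which exceeds $g$ for large $\mu$. Thus $\Gamma(a,b)\to\infty$. The pair satisfies H.\ref{H5} with $\lambda(a,b)=r\log2$. Corollary \ref{C1} and Theorem \ref{T3}(ii), with $\cA=\{(a,b),(b,a)\}$, complete the proof.\done

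\end{document}
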